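\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\eig}{eig}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{\bf Minimax Loading Estimation and Exact Biclustering in a Two-level Factor Model for Matrix-valued Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the model of He, Ma, Wang and Wang (2025), in which a $p\times q$ matrix series of length $T$ is driven by global factors and by factors specific to $m$ row clusters and $n$ column clusters, with $m$ and $n$ growing polynomially. They give the rate $T^{-1/2}$ for the global loading spaces. We propose an iteration that cancels one factor component on one side of the matrix while estimating the other component on the opposite side. We assume separated global and local loading spaces, well-conditioned sample moments of the factors, weakly dependent linear noise that has four moments and is independent of the factors, and a growth condition that reads $T\gg m/n+n/m$ when $\log p\asymp\log q$. The larger of the two global loading errors is then of order $\{\min(p,q)T\}^{-1/2}+\sqrt{mn}/(pq)$, and this rate is minimax. Its second term is a limit of identification that no sample size removes. Under the incoherence and $K$-means margin conditions of the earlier work, all cluster memberships are recovered exactly with probability tending to one, provided $pm\ll q^2T^2$ and $qn\ll p^2T^2$. If in addition the clusters are large enough relative to the number of noise moments, a refit estimates the cluster-specific loading spaces at their minimax rate $\{\min(p,q)T\}^{-1/2}+mn/(pq)$.
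\end{abstract}

\section{Introduction}\label{sec1}
Many economic panels arrive as a sequence of tables, for instance of countries by indicators. Some shocks move the whole table, whereas others reach only one group of countries and one group of indicators. When the groups are unknown, finding them is a biclustering problem. \citet{He2025} formulated it through a matrix factor model with two levels: a few strong global factors, and many weak factors with block diagonal loadings. They showed that the loadings and most of the memberships can be estimated consistently.

Their error bounds for the loadings do not decrease as the table grows, although each row is observed $qT$ times and each column $pT$ times. The difficulty is that the two levels disturb each other: their loading spaces need not be orthogonal and their factors may be correlated. This paper determines how accurately the two levels can be separated. We first review the work closest to ours.

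\subsection{Closely Related Work}
The matrix factor model with one level is due to \citet{Wang2019}; see also \citet{ChenFan2023}. \citet{Yu2022} showed that projecting on the column loadings reduces the leading error in the row loadings to $(qT)^{-1/2}$. Iterated projections were analysed by \citet{ZhangXia2018} and \citet{Han2024}. Recently \citet{Chen2026} considered groups whose members share one loading vector. With fixed ranks, strong factors and exponential-type tails, their first-stage error is $\{\min(p,q)T\}^{-1/2}+(pq)^{-1}$ up to a logarithm. They then recover the groups exactly and re-estimate. These results do not separate two levels. Treated as noise, the cluster-specific component has diverging variance in some directions. Treated as signal, it makes the ranks diverge, and only the sum of the two loading spaces is estimated.

For vector series, \citet{Zhang2024} cluster by means of common and cluster-specific factors. With $m$ clusters they obtain the rate $T^{-1/2}+m^{-1/2}$ for the common loadings and the misclustering rate $m^{-1/2}$. In the matrix case, \citet[Theorems 3.1--3.4]{He2025} state the rate $T^{-1/2}$ for the global loadings, the rate $mnT^{-1/2}$ for a projection of the local loadings when $T\gg m^2n^2$, upper estimates of $m$ and $n$, and the misclustering rates $m^{-1/2}$ and $n^{-1/2}$. We know of no sharper results for their model. Multilevel matrix models with known groups are studied by \citet{ZhangHui2023} and \citet{Liu2026}.

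Several of our devices are borrowed. The signal is a block term decomposition in the sense of \citet{DeLathauwer2008}. A one-sided projection is used to remove a factor component by \citet{ChenTsay2020}, under known constraints, and by \citet{ZhangHui2023}, for the local loadings. \citet{ChenHanLi2025} alternate such projections in a modewise additive model. Clustering by the entries of a projection matrix goes back to \citet{Costeira1998}.

\subsection{Contributions}
Put $\psi=\{\min(p,q)T\}^{-1/2}$. Our theorems require Assumptions \ref{A1}--\ref{A5} below. These allow dependence between the two levels of factors and noise with only four moments. They follow from the conditions of Theorem 3.2 of \citet{He2025}, read as explained in Remark \ref{rem:read}. For sub-Gaussian linear factors with $\log p\asymp\log q$, they require only $T\gg m/n+n/m$, instead of $T\gg m^2n^2$.

Firstly, we estimate the two global loading spaces at the rate $\psi+\sqrt{mn}/(pq)$, with no logarithmic factor, and prove a matching lower bound for the larger of the two errors. The second term is $\sqrt{mn}$ times the bias term of the one-level model, and no estimator avoids it.

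Secondly, we estimate the cluster-specific loading spaces themselves, and not only their projections, at the rate $\sqrt{\max(m,n)}\,\psi+mn/(pq)$.

Thirdly, under the margin condition of \citet{He2025}, we lower the row misclustering rate from $m^{-1/2}$ to $m/(qT)^2$, and likewise for columns. Recovery is exact whenever $p=O(qT)$ and $q=O(pT)$. In that regime a connectivity condition also lets us estimate $m$ and $n$ consistently.

Finally, given exact recovery and a condition linking the cluster sizes to the noise moments, a refit attains the minimax rate $\psi+mn/(pq)$ for the cluster-specific loadings.

\subsection{Organizations and Notations}
Section \ref{sec2} describes the model and the estimators, Section \ref{sec3} states the results, and Section \ref{sec4} concludes. All proofs are in the Supplementary Material that follows.

We write $\|A\|$, $\|A\|_F$ and $\|A\|_{\max}$ for the spectral, Frobenius and entrywise maximum norms, and $\sigma_j(A)$ for the $j$-th largest singular value. The orthogonal projector on the column space of $A$ is $P_A$, and $\dist(A,B)=\|P_A-P_B\|$. The projector on the column space of $(I-P_B)A$ is $\Pi(A|B)$. For symmetric $M$, the matrix $\eig_s M$ holds $s$ leading orthonormal eigenvectors. We abbreviate $(A_1,\dots,A_T)$ by $[A_t]$, and $e_i$ is a coordinate vector. The symbols $\vee$ and $\wedge$ mean maximum and minimum. Limits are taken as $p,q,T\to\infty$, and the positive constants $c$ and $K$ may change from line to line.

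\section{Model Setup and Methodology}\label{sec2}
The rows of $X_t\in\mathbb R^{p\times q}$ fall into unknown clusters $I_1,\dots,I_m$ of sizes $p_i$, and the columns into $n$ unknown clusters of sizes $q_j$. Let $a=p/m$, $b=q/n$ and $\bar m=m\vee n$. With the factor strengths written out, the model of \citet{He2025} is
\begin{equation}\label{model}
X_t=\sqrt{pq}\,RG_tC^\top+\sqrt{ab}\,\Gamma F_t\Lambda^\top+E_t,\qquad t=1,\dots,T.
\end{equation}
Here $G_t\in\mathbb R^{k_0\times r_0}$ holds the global factors and $F_t\in\mathbb R^{k\times r}$ the cluster-specific, or local, factors. The loadings are nonrandom. Up to unknown permutations of their rows, $\Gamma=\diag(\Gamma_1,\dots,\Gamma_m)$ and $\Lambda=\diag(\Lambda_1,\dots,\Lambda_n)$, where $\Gamma_i$ is $p_i\times k_i$ and $\Lambda_j$ is $q_j\times r_j$. The rows of $\Gamma$ and $\Lambda$ are denoted by $\gamma_i^\top$ and $\lambda_j^\top$.

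\begin{assumption}\label{A1}
The positive integers $k_0,\dots,k_m$ and $r_0,\dots,r_n$ are uniformly bounded. For constants $\delta_1,\delta_2\in(0,1)$, $m\asymp p^{\delta_1}$ and $n\asymp q^{\delta_2}$. Uniformly in $i$ and $j$, $p_i\asymp a$ and $q_j\asymp b$.
\end{assumption}

\begin{assumption}\label{A2}
(i) Each of $R,C,\Gamma,\Lambda$ has orthonormal columns, and $\|R^\top\Gamma\|\vee\|C^\top\Lambda\|\le c_0$ for a constant $c_0<1$.
(ii) $\|R\|_{\max}=O(p^{-1/2})$, $\|C\|_{\max}=O(q^{-1/2})$, and uniformly $\|\gamma_i\|^2\asymp 1/a$ and $\|\lambda_j\|^2\asymp1/b$.
\end{assumption}

Both assumptions are taken from \citet{He2025}. For the factors we need only a property of their sample paths.

\begin{assumption}\label{A3}
With probability tending to one, all eigenvalues of
\[
\frac1T\sum_tG_tG_t^\top,\quad \frac1T\sum_tG_t^\top G_t,\quad \frac1{nT}\sum_tF_tF_t^\top,\quad \frac1{mT}\sum_tF_t^\top F_t
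\]
lie in $[1/K,K]$, and
\begin{equation}\label{inj}
\sup_{\|u\|=\|v\|=1}\frac1T\sum_t(u^\top F_tv)^2\le K\Big(1+\frac{m+n}T\Big).
\end{equation}
\end{assumption}

Nothing is assumed about the dependence between $\{G_t\}$ and $\{F_t\}$, and the factors need not be autocorrelated. Proposition \ref{prop} gives sufficient conditions. All our estimators are built from the matrices
\[
M_1(\Pi)=\sum_tX_t\Pi X_t^\top,\qquad M_2(\Pi)=\sum_tX_t^\top\Pi X_t,
\]
where $\Pi$ is a projector of the appropriate size.

\subsection{Estimation for the number of factors}
Let $\wh\mu_1\ge\wh\mu_2\ge\cdots$ be the eigenvalues of $M_1(I_q)$. Define
\begin{equation}\label{ranks}
\wh k_0=\#\{j:\wh\mu_j\ge\wh\mu_1/\log p\},\qquad
\wh k_0+\wh k=\#\{j:\wh\mu_j\ge\wh\mu_{\wh k_0+1}/\log p\}.
\end{equation}
Define $\wh r_0$ and $\wh r$ in the same way from $M_2(I_p)$ and $\log q$. These estimators are consistent by Theorem \ref{thm:rank}, so we treat the numbers of factors as known.

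\subsection{Estimation for the loading matrices}
To see why the usual projection on $C$ falls short, take $k_0=r_0=1$ and $F_t=\wt F_t+G_tH$, with $H$ fixed and $\{\wt F_t\}$ independent of $\{G_t\}$. Then
\[
X_tC=\sqrt{pq}\,\{R+(mn)^{-1/2}\Gamma H\Lambda^\top C\}G_t+\sqrt{ab}\,\Gamma\wt F_t\Lambda^\top C+E_tC .
\]
In the projected series the loading of $G_t$ is shifted away from $R$, even though $C$ is known. The matrix structure offers a remedy. Multiplying $X_t$ on the right by $\Pi(C|\Lambda)$ cancels the local component and keeps the left loading $R$. Multiplying by $\Pi(\Lambda|C)$ cancels the global component and keeps $\Gamma$. We alternate between the two operations.

\begin{algo}[Cross-projection]\label{alg1}
Fix an integer $S\ge\log(pq)+2$.
\begin{enumerate}
\item Set $R^{(0)}=\eig_{k_0}M_1(I_q)$ and $C^{(0)}=\eig_{r_0}M_2(I_p)$, and then
\begin{align*}
R^{(1)}&=\eig_{k_0}M_1(P_{C^{(0)}}),& C^{(1)}&=\eig_{r_0}M_2(P_{R^{(0)}}),\\
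\Gamma^{(1)}&=\eig_{k}M_1(I_q-P_{C^{(1)}}),& \Lambda^{(1)}&=\eig_{r}M_2(I_p-P_{R^{(1)}}).
\end{align*}
\item For $s=1,\dots,S-1$, set
\begin{align*}
R^{(s+1)}&=\eig_{k_0}M_1\big(\Pi(C^{(s)}|\Lambda^{(s)})\big),& C^{(s+1)}&=\eig_{r_0}M_2\big(\Pi(R^{(s)}|\Gamma^{(s)})\big),\\
\Gamma^{(s+1)}&=\eig_{k}M_1\big(\Pi(\Lambda^{(s)}|C^{(s+1)})\big),& \Lambda^{(s+1)}&=\eig_{r}M_2\big(\Pi(\Gamma^{(s)}|R^{(s+1)})\big).
\end{align*}
\item Return the last iterates as $\wh R,\wh C,\wh\Gamma,\wh\Lambda$.
\end{enumerate}
\end{algo}

\subsection{Clustering algorithm}
We describe the procedure for rows; columns are handled by transposition. As in \citet{Zhang2024} and \citet{He2025}, the population similarity matrix $D$ has entries $d_{ij}=|\gamma_i^\top\gamma_j|/(\|\gamma_i\|\|\gamma_j\|)$. We estimate it without removing the global factors. Indeed, the projector on the column space of $(R,\Gamma)$ differs from $P_\Gamma$ by entries of order $1/p$, while the diagonal of $P_\Gamma$ has order $m/p$.

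For a labelling $\phi:\{1,\dots,p\}\to\{1,\dots,m\}$, let $\mathcal L_D(\phi)$ be its $K$-means cost, that is, the sum of squared distances from the rows of $D$ to their class means.

\begin{algo}[Clustering]\label{alg2}
Let $\wh P$ be the projector on the columns of $\eig_{k_0+k}M_1(I_q)$. Let $\wh D$ have entries $\wh d_{ij}=|\wh P_{ij}|/(\wh P_{ii}\wh P_{jj})^{1/2}$, with $0/0=0$.
\begin{enumerate}
\item[(a)] If $m$ is known, return a global minimiser $\wh\phi$ of $\mathcal L_{\wh D}$.
\item[(b)] If $m$ is unknown, fix $h\in(0,1/2]$ and return the connected components of the graph with edges $\{(i,j):\wh d_{ij}\ge h\}$.
\end{enumerate}
\end{algo}

\subsection{Re-estimation for the loading matrices of cluster-specific factors}
Once the clusters have been found, the zeros of $\Gamma$ and $\Lambda$ need not be estimated.

\begin{algo}[Blockwise refit]\label{alg3}
For each estimated row cluster $\wh I_i$, let $\wh k_i$ be the number of eigenvalues above $1/2$ of the $\wh I_i\times\wh I_i$ submatrix of $P_{\wh\Gamma}$. Define $\wh r_j$ likewise. Start from $(\wt\Gamma,\wt\Lambda)=(\wh\Gamma,\wh\Lambda)$ and perform the following simultaneous update $S$ times. The new $\wt\Gamma$ is block diagonal, and its $i$-th block is $\eig_{\wh k_i}$ of the $\wh I_i\times\wh I_i$ submatrix of $M_1(\Pi(\wt\Lambda|\wh C))$. The new $\wt\Lambda$ is formed in the same way from $M_2(\Pi(\wt\Gamma|\wh R))$.
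\end{algo}

\section{Asymptotic Properties}\label{sec3}
We need two more assumptions, one on the noise and one on the sample size.

\begin{assumption}\label{A4}
We have $\vect[E_t]=B\eta$, where $B$ is nonrandom with $\|B\|\le K$ and $\eta$ is independent of the factors. The finitely or countably many entries of $\eta$ are independent, with mean zero, variance one and $\E|\eta_i|^\nu\le K$ for a fixed $\nu\ge4$.
\end{assumption}

\begin{assumption}\label{A5}
We have $m/n+n/m=o(T)$, and $\bar m^{1+c_1}=O\{(p\wedge q)T\}$ for a constant $c_1>0$.
\end{assumption}

If $\log p\asymp\log q$, the second part of Assumption \ref{A5} follows from the first, because eventually $(p\wedge q)T\ge(a\wedge b)\bar m$. If also $m\asymp n$, then $T$ may diverge arbitrarily slowly.

\begin{proposition}\label{prop}
Let Assumption \ref{A1} hold. Let $g_t=\vect G_t$ and $f_t=\vect F_t$ be stationary, with the eigenvalues of $\E g_tg_t^\top$ and $\E f_tf_t^\top$ in $[1/K,K]$.
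\begin{enumerate}
\item[(a)] Suppose that, for some $\kappa>2$, both processes are $\alpha$-mixing with $\sum_s\alpha(s)^{1-2/\kappa}\le K$ and their entries have bounded moments of order $2\kappa$. If $mn=o(T^{1/2})$, then Assumptions \ref{A3} and \ref{A5} hold.
\item[(b)] Suppose that each of $\vect[g_t]$ and $\vect[f_t]$ is the image, under a matrix of bounded norm, of a vector of independent, centred, uniformly sub-Gaussian variables. Then Assumption \ref{A5} implies Assumption \ref{A3}.
\end{enumerate}
\end{proposition}

\begin{remark}\label{rem:read}
The noise in Assumption 5 of \citet{He2025} is $\vect E_t=A\sum_s\varphi_s\eta_{t-s}$. It satisfies Assumption \ref{A4} with $\nu=4$ and $\|B\|\le\|A\|\sum_s|\varphi_s|$. Their scaling condition is $mn=o(T^{1/2})$. Part (a) therefore covers the setting of their Theorem 3.2, subject to two readings. We take the noise to be independent of the factors, as their text does, although their Assumption 3 displays only zero covariance. We also read their mixing assumption in the standard form of \citet{Wang2019}, to which they refer, and this form includes the moments of order $2\kappa$.
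\end{remark}

Our main result concerns the global loadings.

\begin{theorem}\label{thm:global}
Under Assumptions \ref{A1}--\ref{A5},
\[
\dist(\wh R,R)\vee\dist(\wh C,C)=O_p\Big(\frac1{\sqrt{(p\wedge q)T}}+\frac{\sqrt{mn}}{pq}\Big).
\]
\end{theorem}

This is $o(T^{-1/2})$ whenever $T=o\{p^2q^2/(mn)\}$, and Theorem \ref{thm:lower} shows that no estimator does better. The proof uses neither the block structure nor Assumption \ref{A2}(ii).

\begin{remark}\label{rem:short}
Theorem 3.1 of \citet{He2025} is stated without a lower bound on the growth of $T$. For such short series we have a partial result. Let Assumptions \ref{A1}, \ref{A2} and \ref{A4} hold, with factors as in Proposition \ref{prop}(b). Replace Assumption \ref{A5} by $\log p\asymp\log q$ and $T=O(\bar m)$. Then $R^{(1)}$ and $C^{(1)}$ have errors $O_p(\{(m\wedge n)T\}^{-1/2})$. This is again $o_p(T^{-1/2})$, but we do not claim that it is optimal.
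\end{remark}

\begin{theorem}\label{thm:local}
Under Assumptions \ref{A1}--\ref{A5},
\[
\dist(\wh\Gamma,\Gamma)\vee\dist(\wh\Lambda,\Lambda)=O_p\Big(\sqrt{\frac{m\vee n}{(p\wedge q)T}}+\frac{mn}{pq}\Big).
\]
The same bound holds for $\|\Pi(\wh\Gamma|\wh R)-\Pi(\Gamma|R)\|$ and $\|\Pi(\wh\Lambda|\wh C)-\Pi(\Lambda|C)\|$.
\end{theorem}

The projectors $\Pi(\Gamma|R)$ and $\Pi(\Lambda|C)$ are the targets for which \citet{He2025} give the rate $mnT^{-1/2}$.

We turn to clustering. Let $\phi_0$ be the true row labelling, and let $\tau(\phi)$ be the number of rows that $\phi$ misclassifies, minimised over permutations of the labels. The next condition is the margin condition in Assumption 6 of \citet{He2025}.

\begin{assumption}\label{A6}
For a constant $c_2>0$ and every $\phi$, $\mathcal L_D(\phi)\ge\mathcal L_D(\phi_0)+c_2a\,\tau(\phi)$. The analogue holds for columns.
\end{assumption}

\begin{theorem}\label{thm:cluster}
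Let Assumptions \ref{A1}--\ref{A5} hold.
\begin{enumerate}
\item[(a)] Under Assumption \ref{A6}, the numbers $\wh\tau_1$ and $\wh\tau_2$ of rows and columns misclassified by Algorithm \ref{alg2}(a) satisfy
\[
\frac{\wh\tau_1}p=O_p\Big\{\Big(\frac{\sqrt m}{qT}\Big)^{\nu/2}\Big\},\qquad
\frac{\wh\tau_2}q=O_p\Big\{\Big(\frac{\sqrt n}{pT}\Big)^{\nu/2}\Big\}.
\]
In particular, $\mathbb P(\wh\tau_1=\wh\tau_2=0)\to1$ if
\begin{equation}\label{exact}
p^{2/\nu}\sqrt m=o(qT)\quad\text{and}\quad q^{2/\nu}\sqrt n=o(pT).
\end{equation}
\item[(b)] Suppose that \eqref{exact} holds, that the edges $\{(i,j):d_{ij}\ge2h\}$ connect each row cluster, and that the analogue holds for columns. Then Algorithm \ref{alg2}(b) recovers $m$, $n$ and both partitions with probability tending to one.
\end{enumerate}
\end{theorem}

Assumption \ref{A5} gives $m=o(qT)$ and $n=o(pT)$. Hence \eqref{exact} holds with four moments as soon as $p=O(qT)$ and $q=O(pT)$. The connectivity in (b) quantifies the irreducibility in Assumption 2(iv) of \citet{He2025}, and it is automatic for clusters with $k_i=1$.

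\begin{theorem}\label{thm:refit}
Let Assumptions \ref{A1}--\ref{A5} hold with $\bar m^{4/\nu}=O(a\wedge b)$. If the partitions supplied to Algorithm \ref{alg3} are correct with probability tending to one, then
\[
\dist(\wt\Gamma,\Gamma)\vee\dist(\wt\Lambda,\Lambda)=O_p\Big(\frac1{\sqrt{(p\wedge q)T}}+\frac{mn}{pq}\Big).
\]
\end{theorem}

For $p\asymp q$ and $\nu=4$, the extra condition means $\delta_1\vee\delta_2\le1/2$. If $\log p\asymp\log q$, both this condition and \eqref{exact} hold for any $\delta_1,\delta_2$ once $\nu$ is large enough.

The rates in Theorems \ref{thm:global} and \ref{thm:refit} cannot be improved, even if the clusters are known.

\begin{theorem}\label{thm:lower}
Let $p,q,m,n,T$ obey Assumptions \ref{A1} and \ref{A5}, with $a$ and $b$ multiples of four. There are finite families $\mathcal P$ of stationary Gaussian models \eqref{model}, all with the same partitions, with the following properties. They satisfy Assumptions \ref{A1}--\ref{A5} with common constants, for any fixed $\nu$, and the connectivity condition of Theorem \ref{thm:cluster}(b). For a constant $c>0$, all large $p,q,T$ and arbitrary estimators $\check R,\check C,\check\Gamma,\check\Lambda$,
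\begin{align*}
\max_{\mathbb P\in\mathcal P}\mathbb P\Big\{\dist(\check R,R)\vee\dist(\check C,C)\ge c\Big(\psi+\frac{\sqrt{mn}}{pq}\Big)\Big\}&\ge\frac12,\\
\max_{\mathbb P\in\mathcal P}\mathbb P\Big\{\dist(\check\Gamma,\Gamma)\vee\dist(\check\Lambda,\Lambda)\ge c\Big(\psi+\frac{mn}{pq}\Big)\Big\}&\ge\frac12.
\end{align*}
\end{theorem}

\begin{remark}\label{rem:floor}
The terms free of $T$ come from two models with different loadings and the same law. A change of order $mn/(pq)$ in $\Lambda$ can be hidden in the noise covariance. When the two levels of factors are correlated, it can in turn hide a change of order $\sqrt{mn}/(pq)$ in $R$. Both models satisfy Assumptions 1--5 of \citet{He2025}, read as in Remark \ref{rem:read}. The rate $T^{-1/2}$ in their Theorem 3.1 therefore needs an upper restriction on $T$: it cannot hold in general when $T\gg p^2q^2/(mn)$.
\end{remark}

Finally, the numbers of factors are found under the same weak condition on $T$.

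\begin{theorem}\label{thm:rank}
Under Assumptions \ref{A1}--\ref{A5}, $\mathbb P\{(\wh k_0,\wh k,\wh r_0,\wh r)=(k_0,k,r_0,r)\}\to1$.
\end{theorem}

\section{Conclusion}\label{sec4}
In a matrix series, either level of factors can be cancelled from one side while the other is estimated from the opposite side. Under the assumptions of Section \ref{sec3}, this gives the minimax rate for the global loadings and, after exact biclustering, for the cluster-specific loadings.

Three questions remain open. Our optimality statements concern the larger of the row and column errors, and the smaller one may admit a faster rate when $p$ and $q$ are of different orders. We have not determined the optimal rates when Assumption \ref{A5} fails. Nor do we know whether \eqref{exact} is necessary for stationary noise.

\appendix
\section*{Supplementary Material}
\section{Technical Lemmas}
For the upper bounds we condition on factor paths that satisfy the inequalities of Assumption \ref{A3}. This leaves the law of $\eta$ unchanged. All bounds depend only on the constants and rates in the assumptions, so they are uniform over such paths and over models. Statements about rows apply to columns by transposition. Put $L=\log^8(epq)$ and
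\begin{gather*}
\rho=\psi+\frac{\sqrt{mn}}{pq},\qquad \rho_1=\sqrt{\bar m}\,\psi+\frac1{ab},\\
\theta^2=\frac1{mn}\Big(1+\frac{m+n}T\Big),\qquad \epsilon^2=\frac1{a\wedge b}+L\bar m\psi^2.
\end{gather*}
By Assumption \ref{A1}, $\bar m$ and $ab$ grow at least like a power of $pq$. By Assumption \ref{A5}, $\bar m\psi^2=O(\bar m^{-c_1})$. Consequently, for every fixed $j$,
\begin{equation}\label{small}
L^j\Big(\bar m\psi^2+\frac1{\bar m}+\frac1{ab}\Big)\to0,\qquad
\bar m\theta^2\le\frac1{m\wedge n}+\frac{2\bar m}{(m\wedge n)T}\to0 .
\end{equation}
Also $\epsilon\to0$ and $\sqrt{\bar m}\,\rho\le\rho_1$.

Call a random matrix $Z$ \emph{admissible} if $\vect Z=B'\eta$ for a nonrandom $B'$ of bounded norm. Every image of $[E_t]$ under a fixed linear map that is bounded for the Frobenius norm is admissible.

\begin{lemma}\label{lem:noise}
Let $Z$ be admissible of size $d_1\times d_2$, and put $d_-=d_1\wedge d_2$, $d_+=d_1\vee d_2$.
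\begin{enumerate}
\item[(i)] $\|\E ZZ^\top\|\le Kd_2$, and $\|ZZ^\top-\E ZZ^\top\|_F$ has $L^{\nu/2}$ norm at most $Kd_1\sqrt{d_2}$.
\item[(ii)] $\E\|Z\|_F^2\le Kd_1d_2$, and $\|Z\|_F^2-\E\|Z\|_F^2$ has $L^{\nu/2}$ norm at most $K\sqrt{d_1d_2}$.
\item[(iii)] $\|Z\|^2=O_p\{d_++d_-\log^8(ed_-)\}$. In particular, $\|Z\|^2=O_p(d_2+Ld_1)$ if $d_-\le pq$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Fatou's lemma we may take $\eta$ finite. The entries of $u^\top Z$ have bounded variances for each unit $u$, which bounds the mean in (i). Each entry of $ZZ^\top$ is a form $\eta^\top A\eta$ with $\|A\|\le K$ and rank at most $d_2$. The inequality of \citet{Whittle1960} gives $\E|\eta^\top A\eta-\tr A|^{\nu/2}\le K\|A\|_F^{\nu/2}$. Minkowski's inequality in $L^{\nu/4}$, applied to the sum of squared entries, proves (i). Part (ii) is (i) for the row vector $(\vect Z)^\top$.

For (iii) we use the following bound of \citet[Section 2.3.2]{BvH2024}, applied to the self-adjoint dilation. Let $Y$ be a sum of independent centred $d_1\times d_2$ matrices, each of norm at most $\varrho$. Put $\varsigma^2=\|\E YY^\top\|\vee\|\E Y^\top Y\|$, $v^2=\|\mathrm{Cov}(\vect Y)\|$ and $\ell=\log(ed_+)$. Then
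\[
\E\|Y\|\le2\varsigma+K\big(v^{1/2}\varsigma^{1/2}\ell^{3/4}+\varrho^{1/3}\varsigma^{2/3}\ell^{2/3}+\varrho\ell\big).
\]
Write $Z=\sum_i\eta_iB_i$, so that $\|B_i\|_F\le K$ and $\sum_i\|B_i\|_F^2\le Kd_1d_2$. Let $w=(d_1d_2)^{1/4}$. Form $Y$ by replacing $\eta_i$ with the centred version of $\eta_i1\{|\eta_i|\|B_i\|_F\le w\}$. Then
\[
\E\|Z-Y\|_F^2\le w^{-2}\sum_i\E\eta_i^4\,\|B_i\|_F^4\le Kw^2 .
\]
For $Y$ we have $\varrho\le2w$, $v\le K$ and $\varsigma^2\le Kd_+$. By Young's inequality, $\E\|Z\|\le K(\sqrt{d_+}+w\ell^2)$. If $d_+\ge d_-^2$, then $w^2\ell^4\le d_+^{3/4}\ell^4\le Kd_+$. Otherwise $\ell\le2\log(ed_-)$ and $w^2\ell^4\le d_++d_-\ell^8$.
\end{proof}

In particular,
\begin{equation}\label{Enorm}
\frac{\|[E_t]\|^2}{aqT}=O_p\Big(\frac1a+\frac{Lm}{qT}\Big)=O_p(\epsilon^2).
\end{equation}

Part (ii) of the next lemma is a one-sided perturbation bound in the spirit of \citet{CaiZhang2018}.

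\begin{lemma}\label{lem:pert}
Let $Y=AJ+H$, where $A$ has $s$ orthonormal columns and $\sigma_s(J)\ge\mu>0$. Let $\wh A=\eig_s(YY^\top)$.
\begin{enumerate}
\item[(i)] $\dist(\wh A,A)\le2\|H\|/\mu$.
\item[(ii)] If $H=H_0+Z$, then $\dist(\wh A,A)\le K\{\|H_0\|/\mu+\|ZJ^\top\|/\mu^2+\|Z\|^2/\mu^2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), $\mu\dist(\wh A,A)\le\|(I-P_{\wh A})AJ\|\le\sigma_{s+1}(Y)+\|H\|\le2\|H\|$.

For (ii), let $Q=P_{J^\top}$. Then $\|HQ\|\le\|H_0\|+\|ZJ^\top\|/\mu$. Since distances are at most one, we may assume $\|HQ\|\le\mu/2$ and $\|H_0\|\le\mu$. The matrix $YQ=AJ+HQ$ then has rank $s$ and $\sigma_s(YQ)\ge\mu/2$. By (i), $\dist(YQ,A)\le2\|HQ\|/\mu$. Moreover $YY^\top=YQY^\top+H(I-Q)H^\top$. Applying (i) to this sum gives $\dist(\wh A,YQ)\le8\|H\|^2/\mu^2$. Add the two bounds.
\end{proof}

\begin{lemma}\label{lem:geom}
Let $A$ and $B$ have orthonormal columns, with $\|A^\top B\|\le c_0$ and $A$ of rank $s$. Suppose that $\Delta=\dist(\wh A,A)+\dist(\wh B,B)$ is below a small constant depending on $c_0$. Then $\wh\Pi=\Pi(\wh A|\wh B)$ has rank $s$, and
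\[
\|\wh\Pi-\Pi(A|B)\|\le K\Delta,\qquad \sigma_s(\wh\Pi A)\ge c,\qquad \|\wh\Pi B\|\le\dist(\wh B,B).
\]
\end{lemma}

\begin{proof}
The matrix $(I-P_B)P_A$ has rank $s$, and its nonzero singular values are at least $(1-c_0^2)^{1/2}$. The matrix $(I-P_{\wh B})P_{\wh A}$ is within $\Delta$ of it and has rank at most $s$, hence exactly $s$. Lemma \ref{lem:pert}(i) gives the first bound. The second follows from $\Pi(A|B)A=(I-P_B)A$, and the third from $\wh\Pi B=\wh\Pi(I-P_{\wh B})B$.
\end{proof}

The next two lemmas control one update. They hold simultaneously for all projectors $\wh\Pi$, which may therefore depend on the data.

\begin{lemma}\label{lem:global}
Let $\Pi$ be a nonrandom projector of rank $r_0$, and fix $c>0$. There is $\mathcal K=O_p(1)$ such that every projector $\wh\Pi$ of rank $r_0$ with $\sigma_{r_0}(\wh\Pi C)\ge c$ satisfies
\[
\dist\big(\eig_{k_0}M_1(\wh\Pi),R\big)\le\mathcal K\big\{\rho+\theta\|\wh\Pi\Lambda\|+\sqrt L\,\psi\|\wh\Pi-\Pi\|\big\}.
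\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:pert}(ii) to $Y=[X_t\wh\Pi]$, with $A=R$ and
\[
J=\sqrt{pq}\,[G_tC^\top\wh\Pi],\qquad H_0=\sqrt{ab}\,\Gamma[F_t\Lambda^\top\wh\Pi],\qquad Z=[E_t\wh\Pi].
\]
Assumption \ref{A3} allows $\mu^2\asymp pqT$. We bound the three terms in turn.

Apply \eqref{inj} to each column of $\Lambda^\top\wh\Pi$. This gives $\|H_0\|^2\le KpqT\theta^2\|\Lambda^\top\wh\Pi\|_F^2$. Since $r_0$ is bounded, $\|H_0\|/\mu\le K\theta\|\wh\Pi\Lambda\|$.

Next,
\[
\frac{\|ZJ^\top\|}{\mu^2}\le\frac K{\sqrt{pqT}}\Big\{\Big\|T^{-1/2}\sum_tE_t\Pi CG_t^\top\Big\|+\Big\|T^{-1/2}\sum_tE_t(\wh\Pi-\Pi)CG_t^\top\Big\|\Big\}.
\]
The first matrix is admissible of size $p\times k_0$, so its norm is $O_p(\sqrt p)$. Column $i$ of the second equals $\sum_jZ^{ij}(\wh\Pi-\Pi)Ce_j$, where $Z^{ij}=T^{-1/2}\sum_t(G_t)_{ij}E_t$. The $k_0r_0$ matrices $Z^{ij}$ are admissible of size $p\times q$, so their norms are $O_p(\sqrt{L(p\vee q)})$. The display is thus at most $O_p(1)\,\psi(1+\sqrt L\|\wh\Pi-\Pi\|)$.

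Finally, $\|Z\|^2\le r_0\Omega$, where $\Omega=\sup_{\|u\|=\|v\|=1}\sum_t(u^\top E_tv)^2$. We claim that $\Omega/(pqT)=O_p(\rho)$. The claim is symmetric in rows and columns, so let $p\ge q$. If $T\le p$, use $\Omega\le\|[E_t]\|^2=O_p(qT+Lp)$, together with $1/p\le\psi$ and $L\psi\to0$. If $T>p$, use $\Omega\le\|[\vect E_t]\|^2=O_p(pq+LT)$, together with $1/T\le\psi$ and $L=o(\sqrt{mn})$.
\end{proof}

Below, $I$ is either the set of all rows or one true row cluster. We write $R_I$ and $E_{t,I}$ for the rows indexed by $I$. We let $\Gamma_I$ be $\Gamma$ or its corresponding diagonal block, with $k_I$ columns, and $F_{t,I}$ the matching $k_I$ rows of $F_t$.

\begin{lemma}\label{lem:local}
Fix $c>0$, and let $\Pi=\Pi(\Lambda|C)$,
\[
V_I=\frac1{\sqrt{nT}}\sum_tE_{t,I}\Pi\Lambda F_{t,I}^\top,\qquad
\zeta_I=\frac{\|V_I\|}{\sqrt{aqT}}+\frac{\|[E_{t,I}\Pi]\|^2}{aqT}.
\]
There is $\mathcal K=O_p(1)$ such that, for every $I$ and every projector $\wh\Pi$ with $\sigma_r(\wh\Pi\Lambda)\ge c$,
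\[
\dist\big(\eig_{k_I}M_1(\wh\Pi)_{I,I},\Gamma_I\big)\le\mathcal K\big\{\sqrt m\,\|R_I\|\,\|\wh\Pi C\|+\epsilon\|\wh\Pi-\Pi\|+\zeta_I\big\}.
\]
For $I=\{1,\dots,p\}$, $\zeta_I=O_p(\rho_1)$. If $\bar m^{4/\nu}=O(a\wedge b)$, then $\max_i\zeta_{I_i}=O_p\{\psi+1/(ab)\}$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:pert}(ii) to the rows $I$ of $[X_t\wh\Pi]$, with $A=\Gamma_I$, $\mu^2\asymp aqT$ and
\begin{gather*}
J=\sqrt{ab}\,[F_{t,I}\Lambda^\top\wh\Pi],\qquad Z=[E_{t,I}\Pi],\\
H_0=\sqrt{pq}\,R_I[G_tC^\top\wh\Pi]+[E_{t,I}(\wh\Pi-\Pi)].
\end{gather*}
By \eqref{Enorm}, $\|H_0\|/\mu$ is covered by the first two terms of the bound. Since $\|[F_t]\|^2\le KnT$,
\[
\|ZJ^\top\|\le\sqrt{aqT}\,\big(\|V_I\|+K\|[E_t]\|\,\|\wh\Pi-\Pi\|\big).
\]
This proves the inequality.

The matrix $V_I$ is admissible of size $|I|\times k_I$. In an orthonormal basis of the range of $\Pi$, $[E_{t,I}\Pi]$ is admissible of size $|I|\times rT$. Take first the set of all rows. As $k\log^8(ek)=O(p)$, Lemma \ref{lem:noise}(iii) gives $\|V_I\|^2=O_p(p)$ and $\|[E_t\Pi]\|^2=O_p(nT+Lp)$. By \eqref{small},
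\[
\zeta_I=O_p\{\sqrt m\,\psi+1/(ab)+Lm\psi^2\}=O_p(\rho_1).
\]
For the clusters, note that the maximum of $m$ variables with bounded $L^{\nu/2}$ norms is $O_p(m^{2/\nu})$. Parts (ii) and (i) of Lemma \ref{lem:noise} give
\[
\max_i\|V_{I_i}\|_F^2=O_p(a+m^{2/\nu}\sqrt a),\qquad
\max_i\|[E_{t,I_i}\Pi]\|^2=O_p(nT+m^{2/\nu}a\sqrt{nT}).
\]
When $m^{2/\nu}=O(\sqrt{a\wedge b})$, these are $O_p(a)$ and $O_p(nT+a\sqrt{qT})$, which proves the last claim.
\end{proof}

\begin{lemma}\label{lem:signal}
The signal $\mathcal S=[X_t-E_t]$ has the same column space as $(R,\Gamma)$, and $\sigma_{k_0+k}(\mathcal S)\ge c\sqrt{aqT}$. The projector $P=P_{\mathcal S}$ satisfies $\max_i\|(P-P_\Gamma)e_i\|\le Kp^{-1/2}$.
\end{lemma}

\begin{proof}
Write $\mathcal S=(R,\Gamma)J$, where $J$ stacks $\sqrt{pq}\,[G_tC^\top]$ on top of $\sqrt{ab}\,[F_t\Lambda^\top]$. Both $(R,\Gamma)$ and $(C,\Lambda)$ have all singular values at least $(1-c_0)^{1/2}$. For $w=(u^\top,v^\top)^\top$, Assumption \ref{A3} therefore gives
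\[
\|J^\top w\|^2\ge(1-c_0)\sum_t\big(pq\|G_t^\top u\|^2+ab\|F_t^\top v\|^2\big)\ge c\,aqT\|w\|^2.
\]
This proves the first two claims. Next, $P-P_\Gamma=\Pi(R|\Gamma)$, so $\|(P-P_\Gamma)e_i\|\le K\|e_i^\top(I-P_\Gamma)R\|$. We have $\|e_i^\top R\|\le Kp^{-1/2}$. For $i\in I_j$, also $\|e_i^\top P_\Gamma R\|\le\|\gamma_i\|\|R_{I_j}\|\le K(am)^{-1/2}=Kp^{-1/2}$.
\end{proof}

\section{Proofs of the Main Results}

\subsection{Proof of Proposition \ref{prop}}
(a) By Davydov's covariance inequality, each entry of $\wh\Sigma_f=T^{-1}\sum_tf_tf_t^\top$ has variance $O(1/T)$. Hence $\|\wh\Sigma_f-\E\wh\Sigma_f\|_F=O_p(mn/\sqrt T)=o_p(1)$. With probability tending to one,
\[
\frac1T\sum_t(u^\top F_tv)^2=(v\otimes u)^\top\wh\Sigma_f(v\otimes u)\asymp1
\]
uniformly over unit $u,v$. This gives \eqref{inj}. Summing over an orthonormal basis of vectors $v$, or of vectors $u$, gives the eigenvalue bounds. The same argument applies to $G_t$. Assumption \ref{A5} holds with $c_1=1$.

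(b) For a unit vector $u$, $\sum_t\|F_t^\top u\|^2$ is a quadratic form in independent sub-Gaussian variables. Its matrix has bounded norm and rank at most $rT$, and its mean is of exact order $nT$. By the Hanson--Wright inequality \citep{RV2013}, it deviates from its mean by more than $K(\sqrt{nTx}+x)$ with probability at most $2e^{-x}$. A union bound over a $1/4$-net of size $9^k$ gives
\begin{equation}\label{gram}
\Big\|\sum_t(F_tF_t^\top-\E F_tF_t^\top)\Big\|=O_p(\sqrt{mnT}+m).
\end{equation}
This is $o_p(nT)$ by Assumption \ref{A5}. The other three matrices are treated in the same way.

For unit $u,v,w$, the form $\sum_tw_tu^\top F_tv$ is sub-Gaussian with a bounded parameter. Its supremum is at most four times its maximum over three $1/4$-nets. A union bound shows that the supremum is at most $K\sqrt{k+r+T}$ with probability tending to one. This is \eqref{inj}. \qed

\subsection{Proof of Theorems \ref{thm:global} and \ref{thm:local}}
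Let
\[
x_s=\dist(R^{(s)},R)\vee\dist(C^{(s)},C),\qquad y_s=\dist(\Gamma^{(s)},\Gamma)\vee\dist(\Lambda^{(s)},\Lambda),
\]
and $z_s=\sqrt{\bar m}\,x_s+y_s$. We use \eqref{Enorm}, Lemma \ref{lem:global} with $\Pi=\Pi(C|\Lambda)$, Lemma \ref{lem:local} with all rows, and their transposes. They involve finitely many $O_p(1)$ variables, none depending on $s$. We work on an event of probability arbitrarily close to one on which these variables are bounded by a constant.

\emph{Initialisation.} The global part of $[X_t]$ has $k_0$ singular values of order $\sqrt{pqT}$, and the rest has norm at most $K\sqrt{aqT}$. Lemma \ref{lem:pert}(i) gives $x_0\le K(m\wedge n)^{-1/2}$. So Lemma \ref{lem:global} applies to $P_{C^{(0)}}$, and
\begin{equation}\label{x1}
x_1\le K(\rho+\theta+\sqrt L\,\psi).
\end{equation}
By \eqref{small}, $\sqrt{\bar m}\,x_1\to0$. In $[X_t(I-P_{C^{(1)}})]$, the local part has $k$-th singular value at least $c\sqrt{aqT}$, by Assumption \ref{A2}(i). The rest has norm at most $K\sqrt{aqT}(\sqrt m\,x_1+\epsilon)$. Hence $y_1\le K(\sqrt{\bar m}\,x_1+\epsilon)$, and $z_1\to0$.

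\emph{Contraction.} Suppose $z_s$ is below a small constant. Lemmas \ref{lem:geom} and \ref{lem:global} give
\begin{equation}\label{xrec}
x_{s+1}\le K\{\rho+\theta y_s+\sqrt L\,\psi(x_s+y_s)\}.
\end{equation}
In particular $x_{s+1}$ is small, so Lemmas \ref{lem:geom} and \ref{lem:local} give
\[
y_{s+1}\le K\{\sqrt{\bar m}\,x_{s+1}+\epsilon y_s+\rho_1\}.
\]
Combining the two inequalities,
\[
z_{s+1}\le K\rho_1+K\big(\sqrt{\bar m}\,\theta+\sqrt{L\bar m}\,\psi+\epsilon\big)z_s .
\]
By \eqref{small}, the coefficient of $z_s$ is eventually below $1/e$, and $\rho_1\to0$. By induction all $z_s$ stay small, and $z_s\le K\rho_1+e^{1-s}$. Since $\rho_1\ge1/(pq)$, we get $z_{S-1}\vee z_S\le K\rho_1$. This proves the first claim of Theorem \ref{thm:local}, and Lemma \ref{lem:geom} gives the second.

\emph{The global rate.} Insert $z_{S-1}\le K\rho_1$ into \eqref{xrec}:
\[
x_S\le K\Big\{\rho+\big(\sqrt{\bar m}\,\theta+\sqrt L\,\rho_1\big)\psi+\frac\theta{ab}\Big\}.
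\]
The coefficient of $\psi$ tends to zero by \eqref{small}. Finally, as $m\le p$ and $n\le q$,
\[
\frac\theta{ab}\le\frac{\sqrt{mn}}{pq}+\frac{\sqrt{mn(m+n)}}{pq\sqrt T}\le\frac{\sqrt{mn}}{pq}+\sqrt{\frac{p+q}{pqT}}\le2\rho .
\]
Thus $x_S\le K\rho$. \qed

\medskip
\emph{Proof of Remark \ref{rem:short}.} In the proof of Proposition \ref{prop}(b), the bounds for $G_t$, \eqref{inj} and \eqref{gram} need only $T\to\infty$. Thus $\|[F_t]\|^2=O_p(nT+m)$. Also $\|[E_t]\|^2=O_p(qT+Lp)$, and $L\psi\to0$ because $\log p\asymp\log q$. The local part and the noise are therefore $o_p(\sqrt{pqT})$, and $x_0=o_p(1)$. The proof of Lemma \ref{lem:global} uses only the bounds for $G_t$, \eqref{inj}, $L\psi\to0$ and $L=o(\sqrt{mn})$. So \eqref{x1} remains valid. Since $T=O(\bar m)$ and $L=o(a\wedge b)$, each of its terms is $O(\{(m\wedge n)T\}^{-1/2})$. \qed

\subsection{Proof of Theorem \ref{thm:cluster}}
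Put $N=qT$, $\mathcal E=[E_t]$ and $\epsilon_1^2=1/a+Lm/N$. By \eqref{Enorm}, it suffices to work on an event where $\|\mathcal E\|\le K\epsilon_1\sqrt{aN}$.

\emph{Step 1: a row-wise bound.} Let $\wh U\wh\Sigma\wh W^\top$ be the leading rank-$(k_0+k)$ part of the singular value decomposition of $[X_t]$. Let $W$ hold the $k_0+k$ leading right singular vectors of $\mathcal S$; it is nonrandom given the factors. Lemmas \ref{lem:pert}(i) and \ref{lem:signal} give
\[
\|\wh P-P\|+\dist(\wh W,W)\le K\epsilon_1,\qquad \|\wh\Sigma^{-1}\|\le K(aN)^{-1/2},\qquad \|Pe_i\|\le Ka^{-1/2}.
\]
Since $(I-P)\mathcal S=0$,
\[
\wh P-P=P(\wh P-P)+(I-P)\mathcal E\wh W\wh\Sigma^{-1}\wh U^\top .
\]
Take row $i$, split $\wh W=P_W\wh W+(I-P_W)\wh W$, and use the last claim of Lemma \ref{lem:signal}. We obtain
\begin{equation}\label{xi}
\xi_i:=\sqrt a\,\|(\wh P-P_\Gamma)e_i\|\le K\Big\{\frac1{\sqrt m}+\epsilon_1+\frac{\|e_i^\top\mathcal EW\|+\epsilon_1\|e_i^\top\mathcal E\|}{\sqrt N}\Big\}.
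\end{equation}

\emph{Step 2: few rows are inaccurate.} Fix a small $z>0$ and let $\mathcal B=\{i:\xi_i>z\}$. By \eqref{xi}, there is $c>0$ such that eventually each $i\in\mathcal B$ satisfies one of
\[
\|e_i^\top\mathcal EW\|^2>cN,\qquad \|e_i^\top\mathcal E\|^2>\frac{cN^2}{Lm},\qquad \|e_i^\top\mathcal E\|^2>caN .
\]
The means of the left sides are $O(m)$, $O(N)$ and $O(N)$, which are negligible against the thresholds. By Lemma \ref{lem:noise}(ii) and Markov's inequality, the three events have probabilities at most
\[
K(\sqrt m/N)^{\nu/2},\qquad K(Lm/N^{3/2})^{\nu/2},\qquad K/(a^2N).
\]
The second is dominated by the first, because $L^2m/N\to0$. With probability tending to one the third event occurs for no row, because $p/(a^2N)=m/(aN)\to0$. Therefore
\begin{equation}\label{bad}
|\mathcal B|=O_p\{p(\sqrt m/N)^{\nu/2}\}.
\end{equation}
Since $\nu\ge4$ and $pm/N^2=a(m/N)^2=o(a)$, we may assume $|\mathcal B|\le z^2a$.

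\emph{Step 3: the similarities.} From now on the constants do not depend on $z$. The numbers $\wh d_{ij}$ and $d_{ij}$ are the absolute cosines between columns $i$ and $j$ of $\wh P$ and of $P_\Gamma$, respectively. Also $\|P_\Gamma e_i\|\asymp a^{-1/2}$. Hence, for $i,j\notin\mathcal B$,
\begin{equation}\label{dd}
|\wh d_{ij}-d_{ij}|\le Kz,\qquad |\wh d_{ij}-d_{ij}|\le Ka|(\wh P-P_\Gamma)_{ij}|+Kz\,d_{ij}.
\end{equation}
Under \eqref{exact}, $\mathcal B$ is empty with probability tending to one. Choose $Kz<h$. The graph of Algorithm \ref{alg2}(b) then has no edge between clusters, where $d_{ij}=0$, and it contains every edge with $d_{ij}\ge2h$. This proves (b).

Each row of $D$ has $O(a)$ nonzero entries, and all similarities lie in $[0,1]$. Summing squares in the second bound of \eqref{dd} gives, for $i\notin\mathcal B$,
\[
\|e_i^\top(\wh D-D)\|^2\le Kz^2a+|\mathcal B|\le Kz^2a.
\]
For every $i$, the identity $\sum_j\wh P_{ij}^2=\wh P_{ii}$ gives $\|e_i^\top\wh D\|^2\le Ka+|\mathcal B|\le Ka$. So the entries of $\Xi=DD^\top-\wh D\wh D^\top$ satisfy $|\Xi_{ij}|\le Ka$ always, and $|\Xi_{ij}|\le Kza$ if $i,j\notin\mathcal B$.

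\emph{Step 4: $K$-means.} We use the matrix form of the cost, as in \citet{Bunea2020}. Let $(H_\phi)_{ij}=1/s$ if $i$ and $j$ share a class of size $s$, and $0$ otherwise. Then $\mathcal L_D(\phi)=\|D\|_F^2-\tr(DD^\top H_\phi)$, and each row of $H_\phi$ sums to one. Adding an index to a class of size $s$ changes the entries by a total of $s/(s+1)+(2s+1)/(s+1)\le3$. Moving indices one at a time shows that $\sum_{i,j}|(H_\phi-H_{\phi_0})_{ij}|\le6\tau(\phi)$. By Assumption \ref{A6} and $\mathcal L_{\wh D}(\wh\phi)\le\mathcal L_{\wh D}(\phi_0)$,
\[
c_2a\,\wh\tau_1\le\tr\{\Xi(H_{\phi_0}-H_{\wh\phi})\}\le Kza\,\wh\tau_1+Ka|\mathcal B|.
\]
Choose $z$ with $Kz\le c_2/2$. Then $\wh\tau_1\le K|\mathcal B|$, and \eqref{bad} gives the rate in (a). Under \eqref{exact} the integer $\wh\tau_1$ is $o_p(1)$, so it vanishes with probability tending to one. \qed

\subsection{Proof of Theorem \ref{thm:refit}}
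Work on the event that the partitions are correct. By Theorem \ref{thm:local}, the $I_i\times I_i$ submatrices of $P_{\wh\Gamma}$ are uniformly within $o_p(1)$ of the projectors $P_{\Gamma_i}$. So all $\wh k_i$, and likewise all $\wh r_j$, are correct with probability tending to one.

Let $\wt y_s$ be the larger of the two local errors after $s$ updates, so that $\wt y_0=o_p(1)$. For block diagonal matrices, the distance is the largest distance between corresponding blocks. Assumption \ref{A2}(ii) gives $\sqrt m\,\|R_{I_i}\|\le K$. By Theorem \ref{thm:global} and Lemmas \ref{lem:geom} and \ref{lem:local}, on an event of probability arbitrarily close to one,
\[
\wt y_{s+1}\le K\{\rho+\psi+1/(ab)\}+K\epsilon\,\wt y_s
\]
whenever $\wt y_s$ is small. Eventually $K\epsilon\le1/e$. Since $\rho\le\psi+1/(ab)$ and $e^{-S}\le1/(pq)$, induction gives $\wt y_S\le K\{\psi+1/(ab)\}$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
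Take all $k_i$ and $r_j$, including $k_0$ and $r_0$, equal to one. Let $\alpha_0\in\mathbb R^a$ have all entries $a^{-1/2}$, and let $\alpha_1$ be obtained from it by changing the signs in the second half. Define $\beta_0,\beta_1\in\mathbb R^b$ in the same way. Let $u\in\mathbb R^m$ and $v\in\mathbb R^n$ be the unit vectors with equal positive entries, and put
\[
\Gamma=I_m\otimes\alpha_0,\qquad R=u\otimes\alpha_1,\qquad \Lambda=I_n\otimes\beta_0,\qquad C=v\otimes\beta_1 .
\]
Let $g_t$ and the entries of $\wt F_t\in\mathbb R^{m\times n}$ and $\wt E_t\in\mathbb R^{p\times q}$ be independent stationary centred Gaussian AR(1) series, with variance one and coefficient $1/2$. In each model below, $\vect X_t$ is a fixed linear function of $(g_t,\wt F_t,\wt E_t)$. Its autocovariance at lag $l$ is $2^{-|l|}\Sigma_X$ for some $\Sigma_X$. One invertible transformation in time thus turns the sample into $T$ independent $N(0,\Sigma_X)$ vectors.

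Assumptions \ref{A1}, \ref{A2} and \ref{A4} will be clear from the constructions, and Assumption \ref{A3} follows from Proposition \ref{prop}(b). Connectivity holds because $d_{ij}=1$ within clusters. It suffices to treat the two terms of each rate separately and take the union of the families.

\emph{The terms free of $T$.} In the first model, let $G_t=g_t$, $F_t=\wt F_t+g_tuv^\top$ and $E_t=\wt E_t$. Then
\begin{gather*}
X_t=g_t\Theta+\sqrt{ab}\,\Gamma\wt F_t\Lambda^\top+\wt E_t,\qquad \Theta=\sqrt{pq}\,RC^\top+\sqrt{ab}\,\Gamma u(\Lambda v)^\top,\\
\Sigma_X=\vect\Theta\,(\vect\Theta)^\top+ab\,\Lambda\Lambda^\top\otimes\Gamma\Gamma^\top+I.
\end{gather*}
Let $\Delta=1/(4ab)$. In the second model, keep $C$, $\Gamma$ and the factors, and use
\begin{gather*}
\Lambda'=I_n\otimes(\beta_0+\Delta\beta_1),\qquad R'=R-\frac{\Delta}{\sqrt{mn}}\Gamma u,\qquad \vect E_t'=(\Sigma')^{1/2}\vect\wt E_t,\\
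\Sigma'=I+ab\,(\Lambda\Lambda^\top-\Lambda'\Lambda'^\top)\otimes\Gamma\Gamma^\top .
\end{gather*}
Since $\|\Lambda\Lambda^\top-\Lambda'\Lambda'^\top\|\le2\Delta$, the eigenvalues of $\Sigma'$ lie in $[1/2,3/2]$. Since $\Lambda'v=\Lambda v+\Delta C$, the two summands of $\Theta$ change by $-\Delta\sqrt{ab}\,\Gamma uC^\top$ and $+\Delta\sqrt{ab}\,\Gamma uC^\top$. Thus $\Theta$ and $\Sigma_X$ are unchanged, and the two models have the same law. Normalising the columns of $R'$ and $\Lambda'$ only multiplies the factors by numbers in $[1,2]$. Moreover,
\[
\dist(R,R')\ge\frac{\Delta}{2\sqrt{mn}}=\frac{\sqrt{mn}}{8pq},\qquad \dist(\Lambda,\Lambda')\ge\frac\Delta2=\frac{mn}{8pq}.
\]
For each of the two targets, any estimator errs by at least half the distance with probability at least $1/2$ under one of the models.

To justify Remark \ref{rem:floor}, note that up to these normalisations the lag-$l$ covariances of $g_t$, of $f_t$, and between them are $2^{-l}$ times $1$, $I+ww^\top$ and $w$, where $w=v\otimes u$. The first two are well conditioned and the canonical correlation is $2^{-1/2}$, as Assumption 3 of \citet{He2025} requires. The processes are geometrically mixing uniformly in the dimension, since their maximal correlation at lag $l$ is $2^{-l}$. The noise has the form given in Remark \ref{rem:read}.

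\emph{The term $\psi$.} By symmetry let $q\le p$. For $\omega\in\{-1,1\}^{m\times a/2}$, put
\[
s_i(\omega)=a^{-1/2}(\omega_{i1},-\omega_{i1},\dots,\omega_{i,a/2},-\omega_{i,a/2})^\top .
\]
This unit vector is orthogonal to $\alpha_0$ and $\alpha_1$. Now let $\Delta=c_3(qT)^{-1/2}$. Let $\Gamma_\omega$ have diagonal blocks $\sqrt{1-\Delta^2}\,\alpha_0+\Delta s_i(\omega)$, and let $R_\omega$ stack the vectors $m^{-1/2}\{\sqrt{1-\Delta^2}\,\alpha_1+\Delta s_i(\omega)\}$. Keep $C$ and $\Lambda$, and take $G_t=g_t$, $F_t=\wt F_t$, $E_t=\wt E_t$.

The Varshamov--Gilbert bound \citep[Lemma 2.9]{Tsybakov2009} provides at least $2^{p/16}$ arrays $\omega$, any two of which differ in a fraction $\pi\ge1/8$ of their entries. For such a pair, $R_\omega^\top R_{\omega'}=1-2\pi\Delta^2$, so $\dist(R_\omega,R_{\omega'})\ge\Delta/2$. In at least one block the fraction is also at least $1/8$, so $\dist(\Gamma_\omega,\Gamma_{\omega'})\ge\Delta/2$.

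Revealing the factors can only increase the Kullback--Leibler divergence. The divergence between two of these models is therefore at most
\[
\frac T2\big(pq\|R_\omega-R_{\omega'}\|^2+abn\|\Gamma_\omega-\Gamma_{\omega'}\|_F^2\big)\le4pqT\Delta^2=4c_3^2p .
\]
By Fano's inequality, any rule for identifying $\omega$ has maximal error probability at least $1-16(4c_3^2p+\log2)/(p\log2)$. This exceeds $1/2$ for small $c_3$ and large $p$. Hence any estimator of either loading space has error at least $\Delta/4$ with probability at least $1/2$, for some $\omega$. \qed

\subsection{Proof of Theorem \ref{thm:rank}}
The $\wh\mu_j$ are the squared singular values of $[X_t]$. By Weyl's inequality, Lemma \ref{lem:signal} and \eqref{Enorm}, with probability tending to one, $\wh\mu_j\asymp pqT$ for $j\le k_0$ and $\wh\mu_j\asymp aqT$ uniformly for $k_0<j\le k_0+k$. Moreover,
\[
\wh\mu_{k_0+k+1}\le\|[E_t]\|^2=o_p(aqT/\log p).
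\]
Since $\log p\to\infty$ and $\log p=o(p/a)$, the two thresholds in \eqref{ranks} fall into the two gaps. \qed

\end{document}
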